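# Social Learning with Belief-Dependent Vanishing Weights: An Order-Sharp Threshold and the Most Robust Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies linear non-Bayesian social learning when the weights may depend arbitrarily on beliefs and signals. The weights on other agents are restricted only by a floor $\delta_t$ on the links of a strongly connected network and a ceiling $\eta_t$ on all pairs. States and signals are finite, likelihoods and priors are positive, $\eta_t$ decreases to zero, and $\delta_t/\eta_t$ is nonincreasing. Every false state can be refuted by some agent, and $d\ge1$ is the largest distance from an agent to the nearest such expert. We prove that, up to constant factors, almost sure learning is guaranteed exactly when $\sum\eta_t$ diverges and the partial sums $\sum\delta_t^d/\eta_t^{d-1}$ dominate both $\sum\eta_t^2\log(1/\eta_t)$ and $\log\sum\eta_t$. Consequently, the largest nondecreasing bias $\eta_t/\delta_t$ that a nonincreasing ceiling can withstand has order $(t/\log t)^{1/(2d)}$. The single schedule $\eta_t=1/\sqrt{t\log t}$ attains this order on every such network.

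**Keywords** Belief-dependent trust, self-reliance, social learning, social networks, time-varying weights.

## 1 Introduction

People learn from those they trust, and they decide whom to trust partly from what they already believe. A theory of belief formation should say when a society finds the truth in spite of this feedback.

In Bayesian models of social learning, agents draw rational inferences from the behavior of others [1]. In non-Bayesian models they follow simple rules such as averaging [2]. Jadbabaie, et al. [3] joined the two approaches: each agent averages her own Bayesian posterior with her neighbors' beliefs. With fixed weights, a strongly connected society then learns whatever its members can jointly identify.

Liu, et al. [4] gave two reasons why weights should vary. Trust responds to beliefs, and self-reliance changes with experience. They proved learning for the matrices $(1-\eta(t))I+\eta(t)A$ with $\eta(t)$ bounded away from zero. Their simulations showed learning for $\eta(t)=1/t$ and failure for $\eta(t)=1/t^2$. They asked how $\eta(t)$ should be chosen and what happens for more general weights. Their proof needs a left eigenvector common to all the matrices, which belief-dependent trust generally destroys.

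Several other works allow changing weights. DeMarzo, et al. [5] studied growing self-reliance without new signals. Molavi, et al. [6] treated log-linear and other aggregation rules whose weights are fixed in advance and have a common order $\lambda_t$, with $t\lambda_t\to\infty$. Uribe and Jadbabaie [7] considered the log-linear rule on intermittently connected graphs. Oukaci, et al. [8] extended [6] to heterogeneous, time-varying rules. In the learning theorems of [6, 8], influence may respond to beliefs only within a bound on the curvature of the rule. For the rule of [3], Parasnis, et al. [9] proved learning for a broad class of random weights independent of the signals, given recurring bounded periods of strong interaction. Shahrampour, et al. [10] analyzed one signal-triggered protocol, and Mitra, et al. [11] obtained robustness by replacing averaging with a minimum rule that uses extra memory.

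We keep the rule of [3] and let the weights depend on the signals in any way, subject to a floor $\delta_t$ and a vanishing ceiling $\eta_t$. The *bias* $\eta_t/\delta_t$ may tend to infinity. For monotone ceiling and bias, and under the standing assumptions of Section 2, Theorem 3.3 determines up to constants when almost sure learning is guaranteed, and at what rate. Its positive part covers even weights chosen with knowledge of all future signals. Its negative part needs only motivated trust, in which agents listen more to those who favor a particular false state.

The threshold reflects a tradeoff. Agents who listen too little receive the experts' information too slowly. Agents who listen too much keep feeding error to the experts. A run of misleading signals occasionally magnifies that error, and biased listeners pick it up at exactly those moments. Balancing the two effects gives the schedule $1/\sqrt{t\log t}$ (Theorem 4.3).

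In place of a common eigenvector, our proof uses one process, built from the signals alone, that bounds the beliefs under all admissible weights at once. Some ingredients have precedents elsewhere. Diverging ratios of weights were studied for consensus by Martin and Girard [12]. Lepsveridze and Mossel [13] found a floor-and-ceiling threshold for a deterministic averaging recursion. The experts' errors follow random recursions of Kesten's type [14], and the order $\eta^2\log(1/\eta)$ also occurs in Lyapunov exponents of weakly coupled random $2\times2$ matrices [15, 16]. We use none of these results in the proofs.

Section 2 describes the setting. Section 3 states and proves the threshold. Section 4 applies it to the choice of the schedule, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Social Networks

The agents form a strongly connected directed graph on $V=\{1,\dots,n\}$. Agent $i$ listens to the set $N_i\subset V\setminus\{i\}$. Let $\operatorname{dist}(i,j)$ be the least number of steps from $i$ to $j$, where each step goes from an agent to someone she listens to. We write $i\sim j$ if $j\in N_i$ or $i\in N_j$.

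### 2.2 States and Beliefs

The state set $\Theta$ has $m\ge2$ elements, and the true state is $\theta^*$. The belief $\mu_{i,t}$ of agent $i$ at time $t$ is a probability distribution on $\Theta$. The priors $\mu_{i,0}$ are deterministic and positive on every state.

### 2.3 Signals and Signal Structures

The signal vectors $s_t=(s_t^1,\dots,s_t^n)$ take finitely many values and are independent and identically distributed over time. Their coordinates may be dependent. Agent $i$ has likelihoods $\ell_i(\cdot|\theta)>0$, and $s_t^i$ has law $\ell_i(\cdot|\theta^*)$. Let $\mathcal F_t=\sigma(s_1,\dots,s_t)$.

For $\theta\ne\theta^*$, the *experts* on $\theta$ form the set
$$I_\theta=\{i:\ell_i(\cdot|\theta)\ne\ell_i(\cdot|\theta^*)\}.$$
We assume that each $I_\theta$ is nonempty, and define the *depth*
$$d=\max_{\theta\ne\theta^*}\max_{i\in V}\operatorname{dist}(i,I_\theta).$$
We assume $d\ge1$, which means that some agent needs the network. Put
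$$L_{i,t}(\theta)=\frac{\ell_i(s_t^i|\theta)}{\ell_i(s_t^i|\theta^*)},\qquad D_{i,\theta}=E\big[L_{i,t}(\theta)\log L_{i,t}(\theta)\big].$$
Each ratio has mean one, and all are bounded by a constant $\bar L\ge1$. If $i\notin I_\theta$, the ratio equals one. If $i\in I_\theta$, it is nonconstant and $D_{i,\theta}>0$. Let $D_{\min}$ and $D_{\max}$ be the least and greatest of these positive relative entropies.

### 2.4 Definition of Social Learning

**Definition 2.1** (see [3]) The society *learns* on a signal path if $\mu_{i,t}(\theta^*)\to1$ for every $i$ along that path.

## 3 Social Learning Model with Belief-Dependent Weights

### 3.1 Belief Updating Rule

Given row-stochastic matrices $A(t)=[a_{ij}(t)]$, beliefs evolve as in [3, 4]:
$$\mu_{i,t+1}(\theta)=a_{ii}(t)\frac{\mu_{i,t}(\theta)\ell_i(s^i_{t+1}|\theta)}{\sum_{\theta'}\mu_{i,t}(\theta')\ell_i(s^i_{t+1}|\theta')}+\sum_{j\ne i}a_{ij}(t)\mu_{j,t}(\theta).\tag{1}$$

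**Definition 3.1** A sequence $A(t)$ is *admissible* for the floor $\delta$ and ceiling $\eta$ if, for all $t$ and $i$,
$$a_{ij}(t)\ge\delta_t\quad(j\in N_i),\qquad a_{ij}(t)\le\eta_t\quad(j\ne i).$$
The pair $(\delta,\eta)$ *guarantees learning* if, however an admissible sequence is assigned to each signal path, the society learns on almost every path.

Thus links outside the network may appear and disappear freely.

Write $p_{i,t}=\mu_{i,t}(\theta^*)$, and let $r_{i,t}(\theta)=\mu_{i,t}(\theta)/p_{i,t}$ be the odds of a false state $\theta$. Dividing (1) by $p_{i,t+1}$ gives
$$r_{i,t+1}(\theta)=w_{ii}L_{i,t+1}(\theta)r_{i,t}(\theta)+\sum_{j\ne i}w_{ij}r_{j,t}(\theta),\qquad w_{ij}=\frac{a_{ij}(t)p_{j,t}}{p_{i,t+1}}\quad(j\neq i),\tag{2}$$
where $w_{ii}=1-\sum_{j\ne i}w_{ij}\ge0$.

Fix a false state $\theta^\circ$ and an agent $o$ with $\operatorname{dist}(o,I_{\theta^\circ})=d$. *Motivated trust* is the following choice of weights for $j\ne i$:
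$$a_{ij}(t)=\begin{cases}\min\{\eta_t,1/n\},& i\sim j\text{ and }r_{j,t}(\theta^\circ)>r_{i,t}(\theta^\circ),\\ \delta_t,& j\in N_i\text{ and }r_{j,t}(\theta^\circ)\le r_{i,t}(\theta^\circ),\\ 0,&\text{otherwise.}\end{cases}\tag{3}$$
It depends only on the time and the current beliefs. On an undirected network it uses no additional links.

### 3.2 Assumptions and Main Result

**Assumption 3.2** The floor and ceiling are deterministic, with $0<\delta_t\le\eta_t\le1$, $\delta_t\le1/n$ and $\eta_t\to0$. Both $\eta_t$ and $\kappa_t=\delta_t/\eta_t$ are nonincreasing for large $t$.

Under this assumption (3) is admissible. Define
$$H_t=\sum_{s<t}\eta_s,\qquad \Lambda_t=\sum_{s<t}\eta_s\kappa_s^d,\qquad \Gamma_t=\sum_{s<t}\eta_s^2\log\frac1{\eta_s}.$$

**Theorem 3.3** *Consider rule* (1) *in the setting of Section* 2, *under Assumption* 3.2. *There are constants $c,C>0$, depending only on $n$ and $m$, with the following properties.*

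(a) *Suppose that $H_t\to\infty$ and*
$$\Lambda_t\ge C\Big(\frac{\Gamma_t}{D_{\min}}+\log H_t\Big)\quad\text{for all large }t.$$
*Then $(\delta,\eta)$ guarantees learning. Moreover, on almost every signal path there is a time after which*
$$\max_i\big(1-\mu_{i,t}(\theta^*)\big)\le e^{-c\Lambda_t}$$
*holds simultaneously for all admissible sequences.*

(b) *Suppose that $H_t\to\infty$ and*
$$\Lambda_t\le c\Big(\frac{\Gamma_t}{D_{\max}}+\log H_t\Big)\quad\text{for infinitely many }t.$$
*Then under motivated trust, almost surely, $\min_i\mu_{i,t}(\theta^*)<1/2$ for infinitely many $t$.*

(c) *Under motivated trust, every path on which the society learns satisfies*
$$\liminf_{t\to\infty}e^{C\Lambda_t}\max_i\big(1-\mu_{i,t}(\theta^*)\big)>0.$$
*In particular, if $\Lambda_t$ is bounded, as it is when $H_t$ is bounded, there is no such path.*

In the proofs, $c$ and $C$, with or without subscripts, depend only on $n$ and $m$ (note that $d<n$). Constants $K$ may also depend on the likelihoods. A term $O(1)$ is bounded in time, with a bound that may depend on all the data and on the path.

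We work at times $t\ge T$. Here $T$ is deterministic and so large that $\eta_t$ and $\kappa_t$ are monotone from $T$ on and $\eta_T$ is as small as required. In one-step computations we omit $t$ and mark time $t+1$ by a prime. We write $x_+=\max\{x,0\}$.

### 3.3 Proof of the Learning Guarantee

Let $\nu=nm$ and $\varepsilon_t=\kappa_t/(8\nu)$. The index $\alpha$ runs over the pairs $(i,\theta)$ with $i\in I_\theta$, of which there are at most $\nu$. Write $L_{\alpha,t}=L_{i,t}(\theta)$.

We define a comparison process. Start from $X_{\alpha,T}=1$ and $R_T=2\bar L^T\max_{i,\theta\ne\theta^*}r_{i,0}(\theta)$, and set
$$Y_t=\sum_\alpha X_{\alpha,t},\qquad Z_t=1+Y_t+\sum_\alpha L_{\alpha,t+1}X_{\alpha,t},\qquad F_t=\begin{cases}1-\eta_t\varepsilon_t^d,&Y_t\le1/2,\\ 1+2\nu\eta_tZ_t,&Y_t>1/2,\end{cases}$$
$$R_{t+1}=F_tR_t,\qquad X_{\alpha,t+1}=\frac{L_{\alpha,t+1}X_{\alpha,t}+\nu\eta_tZ_t}{F_t}.$$
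This process does not depend on the weights.

**Lemma 3.4** *For every signal path, every admissible sequence, every $\theta\ne\theta^*$ and every $t\ge T$,*
$$r_{i,t}(\theta)\le\begin{cases}X_{(i,\theta),t}R_t,& i\in I_\theta,\\ (1-\varepsilon_t^k)R_t,&\operatorname{dist}(i,I_\theta)=k\ge1.\end{cases}$$

*Proof* By (2), the largest odds grow by a factor of at most $\bar L$ per step, so the claim holds at $T$. Assume it at $t$.

The number $M=RZ$ bounds all the odds at time $t$, both before and after multiplication by the new likelihood ratios. By (2) it bounds all the odds at time $t+1$, so $1/p_i'\le1+(m-1)M$. Also $\mu_j(\theta)\le\min\{1,M\}$. Hence $w_{ij}r_j=a_{ij}\mu_j(\theta)/p_i'\le m\eta M$ for $j\ne i$, and
$$r_i'\le L_i'r_i+\nu\eta RZ.\tag{4}$$
This proves the claim for experts.

Now let $\operatorname{dist}(i,I_\theta)=k\ge1$ and $h=1-\varepsilon^k\ge3/4$. Since $\varepsilon'\le\varepsilon$, it suffices to prove $r_i'\le hFR$. If $Y>1/2$, this follows from (4).

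Suppose $Y\le1/2$, and put $\omega=\min\{1,R\}$. All the odds are at most $R$, so $\mu_j(\theta)\le\omega$ and $p_jR\ge\omega/m$ for all $j$. Whenever $r_j>hR$,
$$p_j(r_j-hR)=\mu_j(\theta)(1-hR/r_j)\le\omega\varepsilon^k.$$
Some $j\in N_i$ has distance $k-1$ to $I_\theta$. Her odds are at most $R/2$ if $k=1$, and at most $(1-\varepsilon^{k-1})R$ otherwise. In both cases
$$p_j(r_j-hR)\le-\omega\varepsilon^{k-1}/(4m).$$
Using (2), $r_i\le hR$ and $\delta=8nm\eta\varepsilon$, we get
$$p_i'(r_i'-hR)\le\sum_{j\ne i}a_{ij}p_j(r_j-hR)\le\omega\Big(n\eta\varepsilon^k-\frac{\delta\varepsilon^{k-1}}{4m}\Big)=-n\omega\eta\varepsilon^k.$$
If $r_i'\ge R/2$, then $\omega/p_i'\ge\omega(1+R/2)\ge R/2$. As $n\ge2$, it follows that $r_i'\le hR-\eta\varepsilon^dR\le hFR$. If $r_i'<R/2$, the same conclusion holds because $h,F\ge3/4$. ∎

We record two bounds:
$$X_\alpha'\le L_\alpha'X_\alpha+3\nu\eta Z,\qquad 1+\max\{Y_t,Y_{t+1}\}\le1/\eta_t.\tag{5}$$
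The first follows from $1/F\le1+\eta$ and $L'_\alpha X_\alpha\le Z$. For the second, $Y'\le1/(2\nu\eta)+\nu/2$ when $Y>1/2$, and $Y'\le K$ otherwise. It therefore holds for large $T$, since $\eta_t$ is nonincreasing and $Y_T\le\nu$.

Put $B_t=\eta_tZ_t\mathbf 1\{Y_t>1/2\}$. By (5), $0\le B_t\le1+\bar L$. In both cases of the definition of $F_t$,
$$\log F_t\le-\eta_t\varepsilon_t^d+3\nu B_t.\tag{6}$$

**Lemma 3.5** *Almost surely, $\sum_{T\le s<t}B_s\le C\,\Gamma_t/D_{\min}+O(1)$.*

*Proof* Write $D=D_{\min}$. For an expert's ratio $L=L_{\alpha,t}$, let
$$f_1(x)=E[Lx\log(1+Lx)]-x\log(1+x),\qquad f_2(x)=\log(1+x)-E\log(1+Lx).$$
Both functions are continuous, and both are positive for $x>0$ by Jensen's inequality. Moreover $f_1(x)/x\to D_\alpha\ge D$ as $x\to\infty$. So there is a $K_1>0$ such that $(2/D)f_1(x)+K_1f_2(x)\ge x$ for all $x\ge1/(4\nu)$ and all $\alpha$. Define
$$\phi_\eta(x)=\frac{2x}{D}\log\frac{e\bar L}{\eta(1+x)}+K_1\log(1+x).$$
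Since $EL=1$,
$$E\phi_\eta(Lx)-\phi_\eta(x)=-\frac2Df_1(x)-K_1f_2(x)\le-x\,\mathbf 1\{x\ge1/(4\nu)\}.\tag{7}$$

On the region $\eta(1+x)\le\bar L$, differentiation shows that $\eta\phi_\eta(x)$ is nondecreasing in $\eta$. It also shows that $0\le\partial_x\phi_\eta\le(3/D)\log(1/\eta)$ there for small $\eta$. By (5), the points $X_\alpha$, $L_\alpha'X_\alpha$ and $X'_\alpha$ lie in this region, and
$$\Psi_t=\eta_t\sum_\alpha\phi_{\eta_t}(X_{\alpha,t})$$
stays in a fixed interval $[0,K_2]$. From (5), (7) and $E[Z_t|\mathcal F_t]=1+2Y_t$ we obtain
$$E[\Psi'|\mathcal F_t]-\Psi\le-\eta\Big(Y-\frac14\Big)_++\frac{9\nu^2}{D}\eta^2\log\frac1\eta\,(1+2Y).$$
Let $\bar B=E[B_t|\mathcal F_t]=\eta(1+2Y)\mathbf 1\{Y>1/2\}$. Then $\eta(Y-1/4)_+\ge\bar B/8$ and $\eta(1+2Y)\le\bar B+2\eta$. For large $T$, the right side above is thus at most $-\bar B/16+(18\nu^2/D)\eta^2\log(1/\eta)$. Summing gives
$$E\Big[\sum_{s\le q<t}B_q\,\Big|\,\mathcal F_s\Big]\le16K_2+\frac{288\nu^2}{D}(\Gamma_t-\Gamma_s).\tag{8}$$

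If $\Gamma_t$ is bounded, (8) proves the lemma. Otherwise, split time into deterministic blocks on which the increment $\Delta\Gamma$ lies in $[K_3,K_3+1]$, where $K_3=\max\{1,16K_2D\}$. Given the past, the sum of $B_q$ over a block has mean at most $(288\nu^2+1)\Delta\Gamma/D$.

These block sums have uniformly bounded second moments. Indeed, expand the square as $\sum_qB_q^2+2\sum_qB_q\sum_{l>q}B_l$, use $B_q\le1+\bar L$, and apply (8) at time $q+1$. By the strong law for martingale differences, the total over the first $k$ blocks differs from the sum of the conditional means by $o(k)$. Each block adds between $1$ and $K_3+1$ to $\Gamma$, so the lemma follows. ∎

**Lemma 3.6** *If $H_t\to\infty$, then almost surely $1+Y_t\le H_t^4$ for all large $t$.*

*Proof* Let $W_t=\sum_\alpha\sqrt{X_{\alpha,t}}$ and $a=\max_\alpha E\sqrt{L_{\alpha,t}}<1$. By (5) and $Z\le(1+\bar L)(1+Y)$,
$$E[W'|\mathcal F_t]\le aW+K\sqrt\eta\,(1+W).$$
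For large $T$ this gives $\sup_tEW_t<\infty$, and hence $\sup_tE\sqrt{1+Y_t}<\infty$.

Also by (5), $E[1+Y'|\mathcal F_t]\le(1+6\nu^2\eta)(1+Y)$. So $e^{-3\nu^2H_t}\sqrt{1+Y_t}$ is a nonnegative supermartingale. By the maximal inequality, the probability that $\sqrt{1+Y_t}>k^2$ at some time with $k\le H_t<k+1$ is $O(k^{-2})$. The Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem* 3.3(a) By Lemma 3.4, $1-p_{i,t}\le m(1+Y_t)R_t$ for all admissible sequences. By (6) and Lemmas 3.5 and 3.6, almost surely,
$$\log\big(m(1+Y_t)R_t\big)\le-c_0\Lambda_t+C_0\Big(\frac{\Gamma_t}{D_{\min}}+\log H_t\Big)+O(1),$$
where $c_0=(8\nu)^{-n}$. Take $C\ge2C_0/c_0$. The hypothesis implies $\Lambda_t\to\infty$, so the right side is eventually at most $-c_0\Lambda_t/4$. ∎

### 3.4 Proof of the Converse

The weights are now given by (3), and $r_i$ means $r_i(\theta^\circ)$. Let
$$\mathcal E_T=\{p_{i,t}\ge1/2\text{ for all }i\text{ and all }t\ge T\}.$$
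These events increase with $T$, so it is enough to consider large $T$. On $\mathcal E_T$ we have $r_i\le1$ and $a_{ij}/2\le w_{ij}\le2a_{ij}$ for $j\ne i$.

Let $U=\{i:\operatorname{dist}(o,i)<d\}$. This set is connected under $\sim$ and contains no expert on $\theta^\circ$. By (2) and (3), on $\mathcal E_T$ every $i\in U$ satisfies
$$r_i'\ge r_i+\frac\eta2\sum_{j\sim i}(r_j-r_i)_+-2\delta\sum_{j\in N_i}(r_i-r_j)_+.\tag{9}$$
Put $u_t=\min_{i\in U}r_{i,t}$.

**Lemma 3.7** *On $\mathcal E_T$ there is a nondecreasing sequence $Q_t$, $t\ge T$, such that*
$$|Q_t-C_1\Lambda_t-\log u_t|\le C\kappa_t.\tag{10}$$
*Consequently $u_t\ge ze^{-C_1\Lambda_t}$ on $\mathcal E_T$ for all $t\ge T$, where $z>0$ is deterministic.*

*Proof* Let $\sigma_t=\min\{8n\kappa_t,1/2\}$, $k(i)=(d-\operatorname{dist}(o,i))_+$ and $g_{i,t}=1-\sigma_t^{k(i)}$. Then $g_i=0$ outside $U$, and $1-\sigma\le g_i\le1$ on $U$. Put $\rho_t=\min_{i\in U}r_{i,t}/g_{i,t}$, so that $r_j\ge\rho g_j$ for all $j$.

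For small $\eta$, the right side of (9) is nondecreasing in every coordinate of $r$. Therefore
$$\frac{r_i'}\rho\ge g_i+\frac\eta2\sum_{j\sim i}(g_j-g_i)_+-2\delta\sum_{j\in N_i}(g_i-g_j)_+.$$
Let $k=k(i)\ge1$. Each $j\in N_i$ has $k(j)\ge k-1$, so the subtracted term is at most $2n\delta\sigma^{k-1}$. There are two cases.

- If $k<d$ and $\sigma=8n\kappa$, some $j\sim i$ has $k(j)=k+1$. The added term is then at least $\eta\sigma^k/4=2n\delta\sigma^{k-1}$, which cancels the loss.
- If $k=d$ or $8n\kappa>1/2$, the subtracted term is at most $2n\delta(16n\kappa)^{d-1}\le C\eta\kappa^d$.

Thus $r_i'\ge\rho g_i\exp(-C_1\eta\kappa^d)$. Also $\log(g_i'/g_i)\le2d(\sigma-\sigma')$. Hence
$$Q_t=\log\rho_t+C_1\Lambda_t-2d\sigma_t$$
is nondecreasing. The inequalities $(1-\sigma_t)\rho_t\le u_t\le\rho_t$ give (10). Finally, $u_T$ is positive and takes finitely many values, so $z$ can be chosen deterministic. ∎

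*Proof of Theorem* 3.3(c) A path on which the society learns belongs to $\mathcal E_T$ for large $T$. On it, $1-p_{o,t}\ge r_{o,t}/2\ge(z/2)e^{-C_1\Lambda_t}$. ∎

For the rest of this subsection assume $H_t\to\infty$. Choose an expert $j_0\in I_{\theta^\circ}$ with $\operatorname{dist}(o,j_0)=d$, and an agent $i_0\in U$ with $i_0\sim j_0$. Write $L_t=L_{j_0,t}(\theta^\circ)$. On $\mathcal E_T$,
$$r_{j_0}'\ge(1-2n\eta)L'r_{j_0}+\frac\eta2(r_{i_0}-r_{j_0})\ge(1-K_0\eta)L'r_{j_0}+\frac\eta2r_{i_0},$$
where $K_0=2n+1/(2\min L)$. For a starting time $s\ge T$, define
$$J_s=0,\qquad J_{t+1}=(1-K_0\eta_t)L_{t+1}J_t+\eta_t/2.\tag{11}$$
By induction, on $\mathcal E_T$,
$$r_{j_0,t}\ge J_t\min_{s\le q\le t}r_{i_0,q}.\tag{12}$$
All probabilistic estimates below concern $J$, which depends only on the signals. We never condition on $\mathcal E_T$.

**Lemma 3.8** *If $P(\mathcal E_T)>0$, then $\log H_t\le4C_1\Lambda_t$ for all large $t$.*

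*Proof* Start $J$ at $T$. Let $f(x)=x+x^2$ and $v=\operatorname{Var}(L_t)/2>0$. For large $T$ we have $(1-K_0\eta)^2EL_t^2\ge1+v$, and so
$$E[f(J')|\mathcal F_t]-f(J)\ge\frac\eta2-K_0\eta J+vJ^2\ge\frac\eta2-\frac{K_0^2\eta^2}{4v}\ge\frac\eta4.$$
Suppose $\log H_t>4C_1\Lambda_t$, and let $y=H_t^{1/4}/z$. On $\mathcal E_T$, Lemma 3.7 gives $r_{i_0}\ge1/y$ throughout $[T,t]$. By (12) and $r_{j_0}\le1$, it follows that $J\le y$ throughout $[T,t]$. Stopping $J$ when it first exceeds $y$ yields
$$\tfrac14(H_t-H_T)P(\mathcal E_T)\le f(\bar Ly+1)=O(H_t^{1/2}).$$
This can hold for only finitely many $t$. ∎

Next we show that the expert's temporary errors accumulate in $U$. Divide time into windows $[t_k,t_{k+1})$, where $t_0=T$ and $t_{k+1}$ is the first time with $H_{t_{k+1}}-H_{t_k}\ge4n$.

Fix a window. Write $s=t_k$ and $\bar\eta=\eta_s$, and let $\bar s$ be the first time with $H_{\bar s}-H_s\ge1$. Put $\gamma=1/(8d)$. Call the window *regular* if
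$$\eta_{t_{k+1}}\ge\bar\eta/2\quad\text{and}\quad\kappa_s\le\bar\eta^{4\gamma}.$$
Start $J$ afresh at $s$, and define
$$\mathcal J=[\bar\eta^{3\gamma-1},\bar\eta^{\gamma-1}],\qquad G_t=\eta_tJ_t\mathbf 1\{J_t\in\mathcal J\},\qquad\xi_k=\sum_{s\le t<\bar s}G_t.$$
The windows are deterministic, and the variables $\xi_k$ are independent.

**Lemma 3.9** *In a regular window, $E\min\{1,\xi_k\}\ge c\,\bar\eta\log(1/\bar\eta)/D_{\max}$.*

*Proof* Let $D=D_{j_0,\theta^\circ}$. For $s<t<\bar s$, unrolling (11) gives
$$J_t=\sum_{l=0}^{t-s-1}\lambda_lM_l,\qquad M_l=L_tL_{t-1}\cdots L_{t-l+1},\qquad\frac{\bar\eta}4(1-K_0\bar\eta)^l\le\lambda_l\le\bar\eta,$$
where $M_0=1$ and the $\lambda_l$ are deterministic. Let $\mathcal L$ be the set of integers $l$ with
$$2-\tfrac52\gamma\le\frac{Dl}{\log(1/\bar\eta)}\le2-\tfrac32\gamma.$$
For small $\bar\eta$, this set has at least $\gamma\log(1/\bar\eta)/(2D)$ elements.

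Suppose $t-s>\max\mathcal L$ and $l\in\mathcal L$. Then $\lambda_l\ge\bar\eta/8$ for small $\bar\eta$, and
$$\frac{M_l}8\le\frac{J_t}{\bar\eta}\le\sum_{q\le l}M_q+M_lS,\qquad S=\sum_{l<q<t-s}\frac{M_q}{M_l}.$$
Let $P_l$ be the probability measure with density $M_l$. Under $P_l$ the ratios remain independent. The last $l$ of them are identically distributed, with logarithms of mean $D$, and the earlier ones keep their original law.

The law of large numbers gives $\max_{q\le l}|\log M_q-Dq|=o(l)$ in $P_l$-probability. Also $E_l\sqrt S\le\sum_{q\ge1}(E\sqrt{L_t})^q<\infty$. Hence $l^{-1}\log(J_t/\bar\eta)\to D$ in $P_l$-probability as $\bar\eta\to0$, uniformly over the window, $t$ and $l$. For large $T$ it follows that $P_l(J_t\in\mathcal J)\ge1/2$, and therefore
$$E\big[J_t\mathbf 1\{J_t\in\mathcal J\}\big]\ge\sum_{l\in\mathcal L}\lambda_lP_l(J_t\in\mathcal J)\ge\frac{\gamma\bar\eta\log(1/\bar\eta)}{32D}.$$
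Since $\bar\eta\max\mathcal L\to0$, the times $t<\bar s$ with $t-s>\max\mathcal L$ carry a total weight $\sum\eta_t\ge1/2$. Thus
$$E\xi_k\ge\frac{\gamma\bar\eta\log(1/\bar\eta)}{64D}.\tag{13}$$

It remains to control the truncation at one. Let $y=\bar\eta^{\gamma-1}$ and $a=EL_t^{3/4}<1$. We have $G_q\le\bar\eta y^{1/4}J_q^{3/4}$, and (11) gives
$$E[J_q^{3/4}|\mathcal F_t]\le a^{q-t}J_t^{3/4}+\frac{\bar\eta^{3/4}}{1-a}\qquad(q\ge t).$$
By regularity, $\bar s-s\le4/\bar\eta$. On $\{G_t>0\}$ we have $J_t\le y$, so for large $T$
$$E\Big[\sum_{t\le q<\bar s}G_q\,\Big|\,\mathcal F_t\Big]\le\frac{\bar\eta^\gamma+4\bar\eta^{1/2}}{1-a}\le\frac14.$$
Hence $E\xi_k^2\le2\sum_tE[G_t\sum_{t\le q<\bar s}G_q]\le E\xi_k/2$. The lemma follows from (13) and $\min\{1,x\}\ge x-x^2$. ∎

**Lemma 3.10** *On $\mathcal E_T$, every regular window satisfies $Q_{t_{k+1}}-Q_{t_k}\ge c\min\{1,\xi_k\}$.*

*Proof* If $\xi_k=0$, this is Lemma 3.7. Otherwise $\xi_k\ge\bar\eta^{3\gamma}/2$.

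For $s\le t\le t_{k+1}$, put $\pi_t=\prod_{s\le q<t}(1-2n\delta_q)$ and $x_{i,t}=r_{i,t}/(u_s\pi_t)$. For large $T$ we have $\pi_t\ge1-C\kappa_s\ge1/2$. By (9),
$$x_{i,t+1}\ge x_{i,t}+\frac{\eta_t}2\sum_{j\sim i}(x_{j,t}-x_{i,t})_+\qquad(i\in U).\tag{14}$$
So for $i\in U$ the sequence $x_{i,t}$ is nondecreasing and at least one. In particular $r_{i_0,t}\ge u_s/2$, and (12) gives $x_{j_0,t}\ge J_t/2$.

As long as $x_{i_0}<2$, each time $t$ with $J_t\in\mathcal J$ increases $x_{i_0}$ by at least $(\eta_t/2)(J_t/2-2)\ge G_t/8$. Consequently
$$x_{i_0,\bar s}\ge1+\tfrac18\min\{1,\xi_k\}.$$

This excess spreads through $U$. Suppose $i,j\in U$, $i\sim j$ and $x_j\ge1+\zeta$. By (14), the quantity $(1+\zeta-x_i)_+$ is multiplied by at most $1-\eta_t/2$ at each step. So $x_i\ge1+\zeta/2$ once $H$ has increased by two, and at the first such time $H$ has increased by at most three. At most $n-2$ such stages reach all of $U$, and $2+3(n-2)\le4n$. Therefore
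$$\frac{u_{t_{k+1}}}{u_s}\ge(1-C\kappa_s)\big(1+2^{-n-3}\min\{1,\xi_k\}\big).$$
By (10), $Q_{t_{k+1}}-Q_s\ge c\min\{1,\xi_k\}-C\kappa_s$. Since $\kappa_s\le\bar\eta^{4\gamma}$ and $\xi_k\ge\bar\eta^{3\gamma}/2$, the second term is at most half of the first for large $T$. ∎

*Proof of Theorem* 3.3(b) The increment of $\Gamma$ over any window satisfies
$$\Delta\Gamma\le(4n+1)\bar\eta\log(1/\bar\eta).$$
A window that is not regular is of at least one of the following kinds.

1. The ceiling falls by more than half. The values $\bar\eta$ of these windows decrease geometrically, so their increments $\Delta\Gamma$ have a finite sum.
2. We have $\kappa_s>\bar\eta^{4\gamma}$, and $\kappa$ falls by more than half. Then $\Delta\Gamma\le C\bar\eta^{1/2}\le C\kappa_s$, which is again summable over these windows.
3. We have $\kappa_s>\bar\eta^{4\gamma}$, and $\kappa$ falls by at most half. Then $\Delta\Lambda\ge2^{-d}\bar\eta^{1/2}\ge\Delta\Gamma/D_{\max}$ for large $T$.

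Applying Lemma 3.9 to the regular windows, we get
$$\frac{\Gamma_{t_k}}{D_{\max}}\le\Lambda_{t_k}+C\sum_{l<k,\ l\text{ regular}}E\min\{1,\xi_l\}+O(1).$$
By the strong law for independent variables in $[0,1]$, the sum of expectations is almost surely at most twice the sum of the variables themselves, plus $O(1)$. On $\mathcal E_T$, Lemma 3.10 bounds the latter sum by $C(Q_{t_k}-Q_T)$. By (10) and $u_t\le1$, we have $Q_{t_k}\le C_1\Lambda_{t_k}+O(1)$.

Suppose now that $P(\mathcal E_T)>0$. Since $\Delta\Gamma$ is bounded, the preceding inequalities give
$$\Gamma_t/D_{\max}\le C_2\Lambda_t+O(1)\quad\text{for all }t.$$
Lemma 3.8 gives $\log H_t\le4C_1\Lambda_t$ for large $t$, and in particular $\Lambda_t\to\infty$. Hence
$$\Gamma_t/D_{\max}+\log H_t<(C_2+4C_1+1)\Lambda_t\quad\text{for all large }t.$$
This contradicts the hypothesis of (b) when $c\le1/(C_2+4C_1+1)$. So $P(\mathcal E_T)=0$ for all $T$, which is the assertion. ∎

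**Remark 3.11** Each sum in Theorem 3.3 has a direct meaning. The sum $\Lambda_t$ measures the progress that survives the least favorable weights along $d$ links. The sum $\Gamma_t$ measures the ground lost by listening to experts while they are temporarily misled. The term $\log H_t$ is the progress needed to stop the experts themselves from relapsing infinitely often. The relative entropies $D_{i,\theta}$ are computed under the false state, because the harmful runs of signals are those that look typical of it.

## 4 The Choice of the Schedule

The setting of Section 2 remains in force.

### 4.1 An Exact Criterion and the Case of Bounded Bias

If the floor is specified only up to a constant factor, the criterion becomes exact and no longer involves the strength of the signals.

**Corollary 4.1** *Under Assumption* 3.2, *the pair $(a\delta,\eta)$ guarantees learning for every $a\in(0,1]$ if and only if*
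$$\frac{\Lambda_t}{1+\Gamma_t+\log(1+H_t)}\to\infty.$$

*Proof* Replacing $\delta$ by $a\delta$ multiplies $\Lambda_t$ by $a^d$. If the ratio tends to infinity, then $H_t\ge\Lambda_t\to\infty$, and Theorem 3.3(a) applies for every $a$. Otherwise, part (c) applies if $H_t$ is bounded, and part (b) applies for small $a$ if it is not. ∎

The next corollary settles the conjecture in [4, Section 4.2] for schedules that decrease to zero. It also lets the matrix depend on the beliefs.

**Corollary 4.2** *Let $\eta_t\in(0,1]$ decrease to zero, and let $A(t)=(1-\eta_t)I+\eta_tP_t$. Here the stochastic matrices $P_t$ depend arbitrarily on the signals, and $(P_t)_{ij}\ge a$ for all $j\in N_i$ and a fixed $a>0$. If $\sum\eta_t=\infty$, the society learns almost surely. If $\sum\eta_t<\infty$, it learns on no path.*

*Proof* We may assume $a\le1/n$. Take $\delta_t=a\eta_t$, so that $\Lambda_t=a^dH_t$. If $H_t\to\infty$, then $\Gamma_t+\log H_t=o(H_t)$, and Theorem 3.3(a) applies.

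Suppose $\sum\eta_t<\infty$ and the society learns on some path. Then (2) gives $r_{o,t+1}(\theta^\circ)\ge(1-2n\eta_t)r_{o,t}(\theta^\circ)$ for large $t$. These odds therefore stay bounded away from zero, a contradiction. ∎

### 4.2 The Most Robust Schedule

Now fix a nondecreasing bias $b_t\ge1$ and put $\delta_t=\eta_t/b_t$. We ask whether some ceiling guarantees learning. We consider ceilings in $(0,1/n]$, and formulas for $\eta_t$ are meant for large $t$.

**Theorem 4.3** *There are constants $k_1,k_2>0$, depending only on $n$, $m$, $D_{\min}$ and $D_{\max}$, with the following properties.*

(a) *If $b_t\le k_1(t/\log t)^{1/(2d)}$ for all large $t$, then the ceiling*
$$\eta_t=\frac1{\sqrt{t\log t}}$$
*guarantees learning.*

(b) *If $b_t\ge k_2(t/\log t)^{1/(2d)}$ for all large $t$, then no deterministic nonincreasing ceiling guarantees learning. For each such ceiling there are admissible weights, depending only on the time and the current beliefs, under which the society learns with probability zero.*

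*Proof* (a) We have $\eta_t\kappa_t^d\ge k_1^{-d}/t$ for large $t$, so $\Lambda_t\ge k_1^{-d}\log t-O(1)$. On the other hand, $\Gamma_t\sim\frac12\log t$ and $\log H_t\sim\frac12\log t$. Theorem 3.3(a) applies when $k_1$ is small.

(b) First suppose $\eta_t\to0$. For large $t$,
$$\eta_t\sqrt{\frac{\log t}t}\le3\eta_t^2\log\frac1{\eta_t}+\frac1t.$$
Indeed, if $\eta_t\ge t^{-1/3}$, the left side is at most $\eta_t^2$. Otherwise it is at most $\eta_t^2\log t+1/t$, and $\log t\le3\log(1/\eta_t)$. It follows that
$$\Lambda_t\le k_2^{-d}(3\Gamma_t+\log t)+O(1).$$
If $\Lambda_t$ is bounded, apply Theorem 3.3(c). If it is not, then $H_t\to\infty$, and $\eta_t\ge t^{-2/3}$ infinitely often because $\sum t^{-7/6}\sqrt{\log t}<\infty$. At these times $H_t\ge t\eta_t\ge t^{1/3}$, and hence
$$\Lambda_t\le3k_2^{-d}(\Gamma_t+\log H_t)+O(1).$$
Theorem 3.3(b) applies when $k_2$ is large.

Finally, suppose $\eta_t$ has a positive limit. Then $\delta_t$ decreases to zero. Keep this floor and use the smaller ceiling $\min\{\eta_t,\delta_t^{1/3}\}$, which equals $\delta_t^{1/3}$ for large $t$. The new pair satisfies Assumption 3.2, and its admissible sequences are admissible for the original pair. For the new pair, the increments of $\Lambda$ are at most $\delta_t$, while those of $\Gamma$ are eventually at least $\delta_t^{2/3}$. So either $\Lambda_t$ is bounded and Theorem 3.3(c) applies, or $\Lambda_t\to\infty$ with $\Lambda_t=o(\Gamma_t)$ and Theorem 3.3(b) applies. ∎

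**Remark 4.4** Power laws show the tradeoff plainly. Let $\eta_t=t^{-\beta}$ with $0<\beta<1$, and let $b_t=t^x$ with $x\ge0$. The increments of $\Lambda$ and $\Gamma$ are $t^{-\beta-dx}$ and $\beta t^{-2\beta}\log t$. By Theorem 3.3, learning is guaranteed if
$$x<\frac{\min\{\beta,1-\beta\}}d,$$
and it fails almost surely under motivated trust if the reverse strict inequality holds. For example, take $d=1$ and bias $t^{1/3}$. The ceiling $t^{-1/2}$ guarantees learning, while $t^{-1/4}$ and $t^{-3/4}$ do not. Thus raising the floor and the ceiling by the same factor can destroy the guarantee.

## 5 Conclusions

For monotone ceilings and biases, we have determined up to constants when vanishing weights guarantee almost sure learning under arbitrary belief-dependent trust. Growing self-reliance protects a society against every bounded bias, provided the total amount of communication diverges. Against a growing bias, the network enters the order of the threshold only through the distance to the experts. The ceiling $1/\sqrt{t\log t}$ withstands the largest possible order of bias, and it requires no knowledge of the network or the signals.

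Three questions remain. We have not found the exact constants at the threshold. Our converse rules out almost sure learning, and convergence in probability may have a different threshold. Finally, on a directed network the converse uses links in both directions, so a society that forbids reversed links might tolerate more bias.
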